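# Interval coverage under target-preserving shifts of household amounts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplying both amounts of a household by a common factor preserves its ratio but can change a fitted predictive distribution. We ask whether such shifts can invalidate the Wald interval of a cross-fitted, residual-corrected estimator. We study exactly integrated Gaussian ridge predictions for two log amounts, with penalties differing by $\delta$ and a fraction $\omega$ of the amount covariance removed. The $H$ households are observed independently with known probabilities bounded away from zero and one. We assume a fixed number of folds, bounded covariates of fixed dimension, penalties in a fixed positive range, and a bounded monotone outcome that the covariates do not nearly separate.

Uniformly over all shifts, the Kolmogorov error of the studentized estimator is at most of order $(1+\delta/\sqrt\omega)/\sqrt H$, or $H^{-1/2}$ when $\delta=0$. No condition is placed on the amounts. For a threshold outcome observed with probability one half, the bound is sharp up to an additive $H^{-1/2}$ and truncation at one. This holds on replicates of every table that has two rows with equal, noncentral covariates and different outcomes. Thus removing the covariance gives uniform validity, whereas retaining it with any penalty difference does not. In a constructed example, five-fold 95% intervals have limiting coverage below 0.86. Such failures require log amounts of order at least $\sqrt H/\delta$.

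## 1 Introduction

A change in household amounts can leave a ratio indicator fixed while changing the procedure that estimates it. The study *Target-preserving diagnostics*, cited here as TPD, uses this fact to examine fitted distributions of mortgage debt and residence value. It adds a household-specific shift to both log amounts and refits under the same observation mask. A joint Gaussian fit with a shared ridge penalty is invariant. A fit that omits the amount covariance is sensitive, and one shift more than doubles its mean squared error (MSE) for the capped ratio.

The coverage of that sensitive procedure nevertheless stays between 0.942 and 0.952 in every reported setting (TPD, Table D.1). We ask whether this depends on the shifts that were chosen. Could another shift, selected with full knowledge of the panel, destroy coverage? TPD leaves the coverage consequences of sensitivity to validation against known targets. Its limit theorem does not settle the question, because shifting one household can leave the predictions without a deterministic limit.

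We answer the question for a family containing both Gaussian procedures. The family permits two departures from invariance: removing amount covariance and using different penalties for the two amounts. Under the design and nondegeneracy conditions of Sections 2 and 3, the independent-amount interval has coverage error $O(H^{-1/2})$ uniformly over all shifts. If the covariance is retained, any difference between the penalties permits a nonvanishing error in the normal approximation. We prove this, and determine the worst-case order between the two cases, for the threshold task on a broad class of replicated panels. For a fixed penalty difference, removing a fraction $\omega$ of the covariance restores uniform normality on those panels exactly when $H\omega\to\infty$.

The estimator has the model-assisted form reviewed by Breidt and Opsomer (2017) and used for distribution functions by Rao et al. (1990). Recent design-based results for cross-fitting assume convergence to a deterministic predictor (An et al., 2026; Chernozhukov et al., 2026). Bayle et al. (2020) and Austern and Zhou (2025) obtain normal limits from stability conditions, and Qiu (2025) bounds Wald coverage error through a linear approximation. Fava (2026) permits nonconvergent scores for identically distributed observations and obtains a root-$n$ Wasserstein rate under stability and locality conditions. His statistic is standardized within each fold, and his interval theorem assumes that the ratio of fold standard deviations tends to one. Our bound concerns the reported pooled statistic. It holds for arbitrary amounts, without convergence of the predictions or agreement of the fold variances.

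Du et al. (2026) study the worst case over learners. They describe how a learner can damage coverage by adjusting its variance to the errors in other folds. Our lower bounds use that mechanism, but the learner and every outcome are fixed. Only the common scale varies.

The upper bound also has established ingredients. We use case deletion as in Cook (1977) and a summed deletion bound resembling the self-bounding condition of Boucheron et al. (2000). The normal approximation combines discrete integration by parts (Chatterjee, 2008; Nourdin et al., 2010) with the bounded zero-bias coupling argument (Goldstein and Reinert, 1997; Chen et al., 2011). The contribution is the worst-case order over shifts and its dependence on the fitting choices.

Section 2 defines the procedures. Sections 3 and 4 give the upper and lower bounds, and Section 5 concludes. The longer proofs are in the appendices.

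## 2 Panel, fitted procedures and shifts

### 2.1 Targets and observation law

Household $h=1,\dots,H$ has fixed log amounts $z_{hV},z_{hD}$ and an always-visible covariate $x_h\in\mathbb R^d$ with $\|x_h\|\le B$. For a measurable task $g:\mathbb R\to[0,1]$, put

$$L_h=z_{hD}-z_{hV},\qquad q_h=g(L_h),\qquad \theta_F=H^{-1}\sum_hq_h.$$

The *high* task is $g(L)=1\{L>a\}$ with $a=\log0.8$. The *cap* task, divided by two, is $g(L)=\min(e^L,2)/2$.

The panel is partitioned into $K\ge2$ fixed folds. Both amounts are visible when $R_h=1$. The $R_h$ are independent Bernoulli$(p_h)$ variables with known $p_h\in[p_0,1-p_0]$, where $p_0>0$. For predictions $c_h$ and residuals $r_h=q_h-c_h$, define

$$T_R=\frac1H\sum_h\Big(c_h+\frac{R_hr_h}{p_h}\Big),\qquad 
\widehat V_R=\frac1{H^2}\sum_hR_h\frac{1-p_h}{p_h^2}r_h^2,\qquad 
t=\frac{T_R-\theta_F}{\widehat V_R^{1/2}}.\tag{2.1}$$

We set $t=+\infty$ when $\widehat V_R=0$, so that this event counts as noncoverage.

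### 2.2 Gaussian amount predictions

For a given fold, let $\mathcal T$ contain the $n$ visible households outside it. Ridge regression of a response $y$ minimizes

$$n^{-1}\sum_{i\in\mathcal T}(y_i-\beta_0-x_i^\top\beta_1)^2+\lambda\beta_1^\top P_{\mathcal T}\beta_1.$$

The two log amounts use fixed penalties $\lambda_V,\lambda_D$. The symmetric matrix $P_{\mathcal T}$ depends only on the multiset of training covariates. We assume

$$\lambda_V,\lambda_D\in[B^{-1},B],\qquad B^{-1}I\preceq P_{\mathcal T}\preceq BI,\qquad 
\|P_{\mathcal T}-P_{\mathcal T\setminus h}\|\le B/n\quad(n\ge2).\tag{2.2}$$

This includes $P_{\mathcal T}=I$. For sufficiently large $B$, it also includes standardization by training moments, with standard deviations truncated below at a fixed positive constant.

Let $\hat\mu(x)$ be the fitted log debt minus the fitted log value. Write $e_V,e_D$ for the training residual vectors and $\|e\|_n^2=n^{-1}\sum_{i\in\mathcal T}e_i^2$. Removing a fraction $\omega\in[0,1]$ of the fitted covariance gives the log-ratio variance

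$$v=(1-\omega)\|e_D-e_V\|_n^2+\omega(\|e_D\|_n^2+\|e_V\|_n^2)+2\epsilon_g,\tag{2.3}$$

where $\epsilon_g>0$ is a fixed floor. The prediction $c_h$ is the mean of $g$ under $N(\hat\mu(x_h),v)$. It is zero if $\mathcal T$ is empty. All calculations are over the real numbers.

Put $\delta=|\lambda_V-\lambda_D|$. The Gaussian ratio procedure of TPD has $(\delta,\omega)=(0,0)$, and its independent-amount procedure has $(\delta,\omega)=(0,1)$.

### 2.3 Shifts and coverage error

A shift $s\in\mathbb R^H$ adds $s_h$ to both log amounts of household $h$. It may depend on the complete panel, the folds and the fitting rule, but not on the mask. For the refitted procedure, define

$$\Delta(s)=\sup_{z\in\mathbb R}|\Pr(t\le z)-\Phi(z)|.$$

This bounds the coverage error of every one-sided Wald interval. The two-sided error is at most $2\Delta(s)$.

For $S\in[1,\infty]$, let $\mathcal S(S)$ contain the shifts with $\max_h|z_{hV}+s_h|\le S$. Thus $\mathcal S(\infty)$ contains all shifts. The results depend on

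$$\Lambda=\delta\min(S,\omega^{-1/2}),\tag{2.4}$$

with $0^{-1/2}=\infty$ and $\Lambda=0$ whenever $\delta=0$.

## 3 Uniform coverage over common shifts

### 3.1 An upper bound for arbitrary amounts

**Theorem 3.1 (Uniform normal approximation).** *Assume the conditions of Section 2 and fix $\tau\in(0,1]$. There is a constant $C$, depending only on $B,p_0,K,\epsilon_g,\tau$, such that every panel and every $s\in\mathcal S(S)$ satisfy*

$$\Delta(s)\le C\Big\{\frac{1+\Lambda}{\sqrt H}+\Pr(H\widehat V_R<\tau^2)\Big\},\tag{3.1}$$

$$\big|E(T_R-\theta_F)^2-E\widehat V_R\big|\le C(1+\Lambda)H^{-3/2}.\tag{3.2}$$

Appendix A shows that, on every mask, the prediction changes caused by deleting one household sum to at most $C(1+\Lambda)$. A large residual can move the fitted mean, but it also increases the predictive standard deviation against which that movement is measured. Appendix B converts this bound into the theorem.

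The probability in (3.1) can be controlled by a condition that no shift affects.

**Condition N.** The task $g$ is nondecreasing. There are a fold, a level $b$ and $\eta\in(0,1)$ with the following property. For every open half-space $\mathcal H\subset\mathbb R^d$, at least $\eta H$ households of that fold satisfy either $x_h\in\mathcal H$ and $q_h\le b-\eta$, or $x_h\notin\mathcal H$ and $q_h\ge b+\eta$.

For high, take $b=1/2$ and $\eta\le1/2$. The condition then says that every linear classifier makes at least $\eta H$ errors in that fold.

**Corollary 3.2 (A bound for all shifts).** *Under the conditions of Section 2 and Condition N,*

$$\sup_{s\in\mathcal S(S)}\Delta(s)\le C(1+\Lambda)/\sqrt H,$$

*where $C$ depends only on $B,p_0,K,\epsilon_g,d,\eta$. In particular, if $\delta=0$ or $\omega=1$, then $\sup_{s\in\mathbb R^H}\Delta(s)=O(H^{-1/2})$.*

*Proof.* Within a fold, $c_h$ is a nondecreasing function of an affine function of $x_h$. The set $\{h:c_h>b\}$ is therefore cut out by a half-space. Each household counted in Condition N for that half-space has $|r_h|\ge\eta$.

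Half-spaces cut out at most $(H+1)^{d+1}$ subsets. For each subset, Chernoff's inequality shows that at least $p_0\eta H/2$ of the counted households are visible, except with probability $e^{-p_0\eta H/8}$. Since $(1-p_h)/p_h^2\ge p_0$,

$$\Pr(H\widehat V_R<p_0^2\eta^3/2)\le(H+1)^{d+1}e^{-p_0\eta H/8}\le C/\sqrt H.$$

Apply (3.1). ∎

### 3.2 Validity without a deterministic reference

The corollary covers predictions that do not converge. Consider independent amounts for high, on panels with bounded log ratios and equal fold sizes. Shift every log value to zero, except for one household whose log value becomes $H$.

When that household is hidden, the predictions equal those of Gaussian ratio. When it is visible, the other $K-1$ folds have $v\to\infty$ in probability while $\hat\mu$ is unchanged. Their predictions then tend to $1/2$. Unless the Gaussian ratio predictions in those folds also approach $1/2$, no deterministic reference satisfies the stability condition (3.12) of TPD. Under Condition N, the interval still has coverage error $O(H^{-1/2})$.

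## 4 Failures of the normal approximation

### 4.1 The worst-case order on replicated panels

We use the replication framework of Brewer (1979). A *base table* has rows $(x_j,L_j)$, $j=1,\dots,m$. Its *replicated panel* contains $N$ copies of each row in each fold, so $H=KmN$. Throughout this section the task is high and $p_h=1/2$. If two rows have equal covariates and different outcomes, Condition N holds with $\eta=1/(Km)$.

**Theorem 4.1 (Worst-case order).** *Fix $K,B,\epsilon_g$ and a base table. Suppose two rows have different high outcomes and the same covariate vector, and that this vector differs from the table's mean covariate vector. There are constants $0<c\le C<\infty$ such that*

$$c\min\Big\{1,\frac{1+\Lambda}{\sqrt H}\Big\}\le\frac1{\sqrt H}+\sup_{s\in\mathcal S(S)}\Delta(s)\le C\min\Big\{1,\frac{1+\Lambda}{\sqrt H}\Big\}\tag{4.1}$$

*for all $N\ge1$, $\omega\in[0,1]$, $S\in[1,\infty]$ and fitting rules satisfying (2.2). Consequently, as $N\to\infty$, the studentized estimator is asymptotically standard normal uniformly over $\mathcal S(S)$ if and only if $\Lambda=o(\sqrt H)$.*

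The proof shifts the two rows in opposite directions within one fold. Unequal penalties pass the difference between their visible counts into the predictions for the other folds. The reported variance then depends on the first fold's estimation error. Covariance removal limits this effect because the same shift also increases $v$.

**Table 1: Worst-case error over all shifts in the setting of Theorem 4.1.**

| Penalties | Amount covariance | Invariant | $\sup_s\Delta(s)$ |
|---|---|---|---|
| Shared | Retained | Yes | $O(H^{-1/2})$ |
| Shared | Partly or fully removed | No | $O(H^{-1/2})$ |
| Unequal | Fully removed | No | $O(H^{-1/2})$ |
| Unequal | Fraction $\omega$ removed | No | Order $\min\{1,\delta/\sqrt{\omega H}\}$, up to $O(H^{-1/2})$ |
| Unequal | Retained | No | Bounded away from zero for large $H$ |

The constant in the last row does not depend on the size of the penalty difference.

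### 4.2 Two-sided undercoverage

A Kolmogorov lower bound need not imply undercoverage of a particular two-sided interval. The next result gives a table on which it occurs.

**Theorem 4.2 (Undercoverage with retained covariance).** *Fix $K\ge2$, $z>0$, $\gamma>0$, $\epsilon_g>0$, positive penalties $\lambda_V\ne\lambda_D$ and $P_{\mathcal T}=1$. There are a base table with one covariate, whose replicated panels satisfy Condition N, and shifts giving log amounts of size $O(\sqrt H)$, such that the procedure with $\omega=0$ satisfies*

$$\limsup_{N\to\infty}\Pr(|t|\le z)\le\Phi(z)^{K-1}\{2\Phi(z)-1\}+\gamma.\tag{4.2}$$

At the nominal 95% level, the first term is approximately 0.926 for two folds, 0.859 for five and 0.756 for ten. It tends to zero as $K$ grows. The table is constructed for this purpose and has a rare high outcome. On the same panels and shifts, Corollary 3.2 gives asymptotically nominal coverage when the covariance is removed.

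### 4.3 An invariant procedure with a different limit

Corollary 3.2 shows that invariance is unnecessary for uniform normality. It is also insufficient. The empirical ratio procedure of TPD fits ridge to $L$ and is invariant. With training residuals $e_i$, it predicts high by $n^{-1}\sum_{i\in\mathcal T}1\{\hat\mu(x_h)+e_i>a\}$.

**Proposition 4.3 (Ratios at the threshold).** *Let the base table have rows $(x,L-a)=(1,0),(1,-2),(-1,1),(-1,-3)$. For fixed $K\ge2$, $\lambda>0$ and $P_{\mathcal T}=1$, the studentized empirical ratio estimator converges in distribution to a variable with strictly positive mean.*

TPD shows that threshold atoms can violate its stability assumption. The proposition shows that its conclusion can also fail, for its own learner and with bounded data. Both shared-penalty Gaussian procedures have error $O(H^{-1/2})$ on this table.

### 4.4 Practical interpretation

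Under Condition N, an analyst using unequal penalties can protect coverage by removing a small part of the covariance. Taking $\omega=\min(\delta^2,1)$ gives uniform error $O(H^{-1/2})$ and recovers the invariant procedure when the penalties agree. Taking $\omega=H^{-1/2}$ gives uniform error $O(H^{-1/4})$ and changes $v$ by only $O(H^{-1/2})$ when the log amounts are bounded.

The failures in Theorems 4.1 and 4.2 concern uniformity and require extreme amounts. When $S$ is bounded, Corollary 3.2 gives error $O(H^{-1/2})$ for every Gaussian procedure considered here.

For shared penalties, (3.2) also shows that the change in $\widehat V_R$ under a shift estimates the change in MSE with bias $O(H^{-3/2})$. This comparison uses no hidden outcomes. It need not be consistent after scaling by $H$, because the visibility of one household can determine its value (Section 3.2).

## 5 Conclusion

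The two departures from common-scale invariance have different consequences for inference. Under the stated design and nondegeneracy conditions, omitting the amount covariance can change MSE, but no shift can produce more than an $O(H^{-1/2})$ coverage error. Retaining the covariance with unequal penalties does not give this guarantee. On the replicated panels of Theorem 4.1, uniform normality holds exactly when $\delta\min(S,\omega^{-1/2})=o(\sqrt H)$.

The results concern exact integration, penalties fixed before masking and known independent observation probabilities. They do not cover finite generation, penalties tuned on the amounts or unknown nonresponse. The constants are not evaluated, so the bounds do not give a numerical coverage guarantee for the household panel used in TPD.

## A Deletion algebra for the Gaussian fits

Let $R^h$ be the mask $R$ with household $h$ hidden, and put $d_h=\max_i|c_i(R)-c_i(R^h)|$. Constants in Appendices A and B depend only on the quantities listed in Theorem 3.1.

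**Lemma A.1 (Total deletion effect).** *For every $s\in\mathcal S(S)$ and every mask, $\sum_hd_h\le C(1+\Lambda)$.*

*Proof.* It suffices to treat one fold and sum over the $K$ folds. If $n\le1$, that fold contributes at most one. Suppose $n\ge2$.

Write $b_i=(1,x_i^\top)^\top$ and $G_\lambda=n^{-1}\sum_{i\in\mathcal T}b_ib_i^\top+\lambda\operatorname{diag}(0,P_{\mathcal T})$. With $\bar x$ the training mean,

$$\beta^\top G_\lambda\beta\ge(\beta_0+\bar x^\top\beta_1)^2+B^{-2}\|\beta_1\|^2.$$

This inequality and the resolvent identity give, for every nonempty training set,

$$\|G_\lambda^{-1}\|\le C,\qquad\|G_{\lambda_D}^{-1}-G_{\lambda_V}^{-1}\|\le C\delta.\tag{A.1}$$

Use primes for quantities after deleting $h\in\mathcal T$. For a fit with residual vector $e$, the normal equations are $n^{-1}\sum_ib_ie_i=(0,\lambda P_{\mathcal T}\beta_1)$. Substituting them into the equations after deletion gives $G'_\lambda(\beta'-\beta)=\Gamma_h(e)$, where

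$$\Gamma_h(e)=-\frac{b_he_h}{n-1}+\Big(0,\ \Big\{\frac{nP_{\mathcal T}}{n-1}-P_{\mathcal T\setminus h}\Big\}P_{\mathcal T}^{-1}\frac1n\sum_{i\in\mathcal T}x_ie_i\Big).$$

This map is linear and does not involve $\lambda$. By (2.2), $\|\Gamma_h(e)\|\le C(|e_h|+\|e\|_n)/n$. With $e_L=e_D-e_V$, the change in the coefficient contrast is

$$(G'_{\lambda_D})^{-1}\Gamma_h(e_L)+\{(G'_{\lambda_D})^{-1}-(G'_{\lambda_V})^{-1}\}\Gamma_h(e_V).\tag{A.2}$$

Set $E_i=(\sqrt{1-\omega}\,e_{L,i},\sqrt\omega\,e_{D,i},\sqrt\omega\,e_{V,i})$. Then $v=n^{-1}\sum_i\|E_i\|^2+2\epsilon_g$ and $e_{L,i}^2\le2\|E_i\|^2$. Define

$$a_h=n^{-1}\{\|E_h\|+\sqrt v+\delta(|e_{V,h}|+\|e_V\|_n)\}.$$

Equations (A.1)–(A.2), together with the deletion formula for each amount multiplied by $\sqrt\omega$, give

$$\sup_{\|x\|\le B}|\hat\mu'(x)-\hat\mu(x)|+\max_{i\in\mathcal T\setminus h}\|E_i'-E_i\|\le Ca_h.$$

Let $v''=(n-1)^{-1}\sum_{i\in\mathcal T\setminus h}\|E_i\|^2+2\epsilon_g$. The triangle inequality gives $|\sqrt{v'}-\sqrt{v''}|\le Ca_h$. Direct subtraction gives

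$$|\sqrt{v''}-\sqrt v|\le\frac{v+\|E_h\|^2}{(n-1)\sqrt v}.$$

The total variation distance between $N(\mu,v)$ and $N(\mu',v')$ is at most $(|\mu'-\mu|+|\sqrt{v'}-\sqrt v|)/\sqrt v$. Indeed, changing the mean costs at most $|\mu'-\mu|/\sqrt{2\pi v}$. For equal means, the wider density is at least the narrower density times the ratio of the smaller to the larger standard deviation.

Since $0\le g\le1$, the largest prediction changes in this fold therefore sum to at most

$$\sum_{h\in\mathcal T}\Big\{\frac{Ca_h}{\sqrt v}+\frac{v+\|E_h\|^2}{(n-1)v}\Big\}\le C\Big(1+\frac{\delta\|e_V\|_n}{\sqrt v}\Big),$$

by Cauchy–Schwarz. Finally, $v\ge\omega\|e_V\|_n^2$ and $v\ge2\epsilon_g$. Comparing the ridge objective with its value at zero gives $\|e_V\|_n\le S$. Hence $\delta\|e_V\|_n/\sqrt v\le C\Lambda$. ∎

## B Normal approximation with the reported variance

Theorem 3.1 follows from Lemma A.1 and the next lemma.

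**Lemma B.1.** *Suppose each $c_h\in[0,1]$ depends only on masks outside its fold, and $\sum_hd_h\le J$ for every mask. With $\rho=\Pr(H\widehat V_R<\tau^2)$,*

$$\sup_z|\Pr(t\le z)-\Phi(z)|\le C\Big(\frac{1+J}{\sqrt H}+\rho\Big),\qquad
|E(T_R-\theta_F)^2-E\widehat V_R|\le CJH^{-3/2}.$$

*Proof.* Put $\xi_h=R_h/p_h-1$, $w_h=(1-p_h)/p_h$ and

$$X=\sqrt H(T_R-\theta_F)=H^{-1/2}\sum_h\xi_hr_h.$$

For a function $F$ of the mask, write $F^h=F(R^h)$. The product $r_hF^h$ does not depend on $R_h$, and $F-F^h$ vanishes unless $R_h=1$. Therefore

$$E(XF)=H^{-1/2}\sum_hE\{w_hR_hr_h(F-F^h)\}.\tag{B.1}$$

When $R_h=1$,

$$X-X^h=\frac{r_h}{p_h\sqrt H}+A_h,\qquad A_h=H^{-1/2}\sum_i\xi_i(r_i-r_i^h),\tag{B.2}$$

where the sum runs over folds not containing $h$. For each such fold, condition on the masks outside it. Its coefficients $r_i-r_i^h$ are then fixed, and its $\xi_i$ are independent and centered, with variances at most $1/p_0$. Conditional Cauchy–Schwarz and summation over folds give $E|A_h|\le\sqrt{K/p_0}\,Ed_h$. The same argument applies to $X$. Thus

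$$\sum_hE|A_h|\le CJ,\qquad E|X|\le C.\tag{B.3}$$

Taking $F=X$ in (B.1) gives $EX^2=E(H\widehat V_R)+O(J/\sqrt H)$, which is the second assertion.

For the first assertion, set

$$\sigma^2=\max(H\widehat V_R,\tau^2),\qquad W=X/\sigma,\qquad u_h=\frac{r_h}{p_h\sigma\sqrt H}.$$

Then $|u_h|\le u_*=1/(p_0\tau\sqrt H)$. Formula (2.1) gives $|\sigma-\sigma^h|\le C(d_h+H^{-1})$.

Fix $z$ and let $f$ be the bounded solution of Stein's equation

$$f'(x)-xf(x)=1\{x\le z\}-\Phi(z).$$

It is absolutely continuous, and $|f(x)|$, $|f'(x)|$ and $|xf(x)|$ are at most one (Chen et al., 2011, Lemma 2.3). Take $F=f(W)/\sigma$. When $R_h=1$, (B.2) gives $W^h=\{\sigma(W-u_h)-A_h\}/\sigma^h$. Hence

$$|F^h-f(W-u_h)/\sigma|\le C\{(1+|W|)(d_h+H^{-1})+|A_h|\}.$$

Substitute this into (B.1). The pointwise bound on $\sum_hd_h$ and (B.3) yield

$$E\{Wf(W)\}=E\sum_h\pi_h\int_0^1f'(W-\theta u_h)\,d\theta+O\Big(\frac{1+J}{\sqrt H}\Big),\qquad
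\pi_h=\frac{w_hR_hr_h^2}{p_hH\sigma^2}.\tag{B.4}$$

The nonnegative weights $\pi_h$ sum to $H\widehat V_R/\sigma^2$. This sum is at most one, and it equals one except with probability $\rho$. For $|u|\le u_*$,

$$|(W-u)f(W-u)-Wf(W)|\le u_*(1+|W|).$$

Using Stein's equation in (B.4) and cancelling $E\{Wf(W)\}$ therefore gives, uniformly in $z$,

$$E\sum_h\pi_h\int_0^11\{W-\theta u_h\le z\}\,d\theta=\Phi(z)+O\Big(\frac{1+J}{\sqrt H}+\rho\Big).$$

The left side lies between $\Pr(W\le z-u_*)-\rho$ and $\Pr(W\le z+u_*)$. Replacing $z$ by $z\pm u_*$ proves the bound for $W$, because $\Phi$ is Lipschitz. Finally, $t=W$ except with probability $\rho$. ∎

## C Shift constructions on replicated panels

### C.1 A Gaussian approximation

Center the table's covariates, which leaves the fits unchanged, and put $\Sigma=m^{-1}\sum_jx_jx_j^\top$. Let $Z_{kj}=N^{-1/2}\sum(2R_h-1)$, summed over the copies of row $j$ in fold $k$. The visible count in that cell is $N(1+Z_{kj}/\sqrt N)/2$. If $\hat r_{kj}$ is its task residual, then

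$$t=\frac{\sum_{k,j}Z_{kj}\hat r_{kj}}{\{\sum_{k,j}(1+Z_{kj}/\sqrt N)\hat r_{kj}^2\}^{1/2}}.\tag{C.1}$$

For $\delta>0$, choose the shift that makes the log value in cell $(k,j)$ equal to

$$u_{kj}=\frac{\sqrt N\alpha_{kj}+\nu_{kj}}{\lambda_V-\lambda_D},\qquad
\sum_j\alpha_{kj}=0,\qquad\sum_j\alpha_{kj}x_j=0.\tag{C.2}$$

Let $P$ be the penalty matrix for a training set with $\lceil(K-1)N/2\rceil$ copies of each row. Let $\mu_j^0$ be the fitted values from ridge regression of $L$ on the table, with penalty $\lambda_DP$. Define

$$M=(\Sigma+\lambda_DP)^{-1}P(\Sigma+\lambda_VP)^{-1}.$$

This matrix is positive definite. Indeed, $P^{1/2}MP^{1/2}$ is a product of two positive definite functions of $P^{-1/2}\Sigma P^{-1/2}$. For an array $Z$ and constants $V_k\ge0$, put

$$\begin{aligned}
y_k&=\frac{M}{m(K-1)}\sum_{l\ne k}\sum_j(\alpha_{lj}Z_{lj}+\nu_{lj})x_j,\qquad \mu_{kj}=\mu_j^0+x_j^\top y_k,\\
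v_k&=\frac{1-\omega}{m}\sum_j(L_j-\mu_{kj})^2+V_k+2\epsilon_g,\\
r_{kj}&=q_j-\Phi\Big(\frac{\mu_{kj}-a}{\sqrt{v_k}}\Big),\qquad 
t^*(Z)=\frac{\sum_{k,j}Z_{kj}r_{kj}}{(\sum_{k,j}r_{kj}^2)^{1/2}}.
\end{aligned}\tag{C.3}$$

Below, $G$ denotes an array of independent standard normal variables.

**Lemma C.1.** *Suppose two rows have equal covariates and different outcomes, and the entries of $\alpha$, $\nu$ and $\sqrt\omega\,u$ are uniformly bounded. There are deterministic $0\le V_k\le C\omega(1+\max u_{lj}^2)$ such that, for every bounded $\psi$ with three bounded continuous derivatives,*

$$|E\psi(t)-E\psi(t^*(G))|\le C_\psi/\sqrt N.$$

*The constants are uniform over $\omega$ and fitting rules satisfying (2.2). The value $\psi(+\infty)$ may be fixed arbitrarily.*

*Proof.* By Hoeffding's inequality, we may restrict to $\max|Z_{lj}|\le\sqrt N/2$ at exponentially small cost. For fold $k$, the training weight of cell $(l,j)$, $l\ne k$, is

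$$\frac{1+Z_{lj}/\sqrt N}{m(K-1)}\{1+O(\|Z\|/\sqrt N)\},$$

where the last factor is common to all cells. The training covariates differ from those defining $P$ by $O(1+\sqrt N\|Z\|)$ insertions and deletions, through sets of size at least $cN$. Thus (2.2) gives $\|P_{\mathcal T}-P\|\le C(1+\|Z\|)/\sqrt N$.

By linearity, $\hat\mu$ is the $\lambda_D$ fit to $L$ plus the difference between the two fits to $u$. By the resolvent identity, that difference is

$$(x-\bar x)^\top\widehat M\,\widehat{\operatorname{Cov}}(x,\sqrt N\alpha+\nu).$$

Here $\bar x$ and $\widehat{\operatorname{Cov}}$ are training moments, and $\widehat M$ is $M$ with the training covariance and $P_{\mathcal T}$ in place of $\Sigma$ and $P$. The constraints in (C.2) cancel the terms of order $\sqrt N$. It follows that

$$\hat\mu(x_j)=\mu_{kj}+O\{(1+\|Z\|)^2/\sqrt N\}.$$

In (2.3), $e_D-e_V=L-\hat\mu$. The term $\omega(\|e_V\|_n^2+\|e_D\|_n^2)$ is the sum of the residual mean squares for the bounded responses $\sqrt\omega\,u$ and $\sqrt\omega(u+L)$. It is Lipschitz in the training weights and the penalty matrix. Define $V_k$ as its value at equal weights and $P$. A ridge residual mean square is at most the response mean square, which gives the stated bound on $V_k$.

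The map $(\mu,v)\mapsto\Phi((\mu-a)/\sqrt v)$ is Lipschitz for $v\ge2\epsilon_g$. The two distinguished rows have task residuals differing by one, so the denominators in (C.1) and (C.3) are bounded below. Hence

$$|t-t^*(Z)|\le C(1+\|Z\|)^4/\sqrt N.$$

All fixed moments of $Z$ are uniformly bounded. The derivatives of $\psi\circ t^*$ through order three are bounded by a fixed polynomial in $\|Z\|$. Now replace the $N$ independent Rademacher vectors forming $Z$ by Gaussian vectors, one at a time. Their first two moments agree, so Taylor's theorem bounds each replacement error by $C_\psi N^{-3/2}$. Summation proves the lemma. ∎

### C.2 The prediction risk is not constant

**Lemma C.2.** *Let $q_j,m_j,\chi_j$ be finitely many real numbers, with some $\chi_j\ne0$. Let $v(y)$ be a strictly positive polynomial of degree two. Then*

$$y\longmapsto\sum_j\Big\{q_j-\Phi\Big(\frac{m_j+\chi_jy}{\sqrt{v(y)}}\Big)\Big\}^2$$

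*is not constant on $\mathbb R$.*

*Proof.* Write $v(y)=v_*\{1+(y-y_*)^2/b^2\}$ with $b>0$, and substitute $y=y_*+b\tan\vartheta$ for $|\vartheta|<\pi/2$. The function becomes

$$F(\vartheta)=\sum_j\{q_j-\Phi(\rho_j\sin(\vartheta-\vartheta_j))\}^2,$$

with $\rho_j\ge0$ and $\rho_*=\max_j\rho_j>0$. This extends to an entire function.

Put $\Psi(u)=(2\pi)^{-1/2}\int_0^ue^{x^2/2}dx$. Integration along a vertical segment gives

$$\Phi(iu)=\tfrac12+i\Psi(u),\qquad|\Phi(x+iu)|\le1+\Psi(|u|).$$

Choose $j_*$ with $\rho_{j_*}=\rho_*$ and set $\vartheta=\vartheta_{j_*}+iT$. The $j$th argument of $\Phi$ has imaginary part $\rho_j\cos(\vartheta_{j_*}-\vartheta_j)\sinh T$.

If $\rho_j|\cos(\vartheta_{j_*}-\vartheta_j)|=\rho_*$, that argument is purely imaginary. Its summand, divided by $\Psi(\rho_*\sinh T)^2$, tends to $-1$ as $T\to\infty$. For every other index this ratio tends to zero, because $\Psi(\theta u)/\Psi(u)\to0$ for $0\le\theta<1$. Thus $F$ is unbounded. By the identity theorem it cannot be constant on a real interval. ∎

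### C.3 Proof of Theorem 4.1

The upper bound follows from Corollary 3.2. Put $\kappa=\min(1,\Lambda/\sqrt H)$. For the lower bound, it suffices to show that $H^{-1/2}+\sup_s\Delta(s)\ge c\kappa$.

Suppose otherwise. There is then a sequence of admissible settings with $\kappa>0$ and

$$\Big\{H^{-1/2}+\sup_{s\in\mathcal S(S)}\Delta(s)\Big\}\Big/\kappa\longrightarrow0.\tag{C.4}$$

In particular, $\min(\sqrt H,\Lambda)\to\infty$. Since $\delta\le B$, this implies $\omega\to0$. Pass to a subsequence on which $\lambda_V,\lambda_D,P$ converge.

Label the distinguished rows so that $x_1=x_2\ne0$, $q_1=1$ and $q_2=0$. In (C.2), take

$$\alpha_{11}=\varepsilon,\qquad\alpha_{12}=-\varepsilon,\qquad\nu_{11}=y_0,\qquad\varepsilon=\varepsilon_0\kappa,$$

with all other entries zero. The constants $y_0$ and $\varepsilon_0\in(0,1/2]$ are chosen below. Eventually,

$$\max|u_{kj}|\le(\varepsilon_0\Lambda+|y_0|)/\delta\le2\varepsilon_0\min(S,\omega^{-1/2}).$$

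The shift therefore belongs to $\mathcal S(S)$, and $\sqrt\omega\max|u_{kj}|\le2\varepsilon_0$. Both conclusions are immediate when $\Lambda=\infty$, because then $S=\infty$ and $\omega=0$. Lemma C.1 applies, with $V_k\le C\varepsilon_0^2$ eventually.

Evaluate (C.3) at $G$. The residuals of fold 1 are deterministic. In the other folds,

$$\mu_{kj}=\mu_j^0+\chi_jy,\qquad\chi_j=\frac{x_j^\top Mx_1}{m(K-1)},\qquad y=y_0+\varepsilon U,\qquad U=G_{11}-G_{12}.$$

Write $A=\sum_jr_{1j}^2$ and $D(y)=\sum_{k\ne1}\sum_jr_{kj}^2$, holding the $V_k$ fixed. Both quantities lie in $[1/2,Km]$.

Let $D_\infty$ be the version of $D$ with the limiting $\mu^0,M$ and with $\omega=V_k=0$. The limiting $\chi_1$ is positive, so Lemma C.2 applies. Choose $y_0$ with $D_\infty'(y_0)\ne0$. By continuity in the parameters, every sufficiently small $\varepsilon_0$ gives $|D'(y_0)|\ge|D_\infty'(y_0)|/2$ eventually.

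Put $X=A^{-1/2}\sum_jG_{1j}r_{1j}$. This is standard normal, and $\operatorname{Cov}(X,U)=A^{-1/2}$ because $r_{11}-r_{12}=1$. Conditioning on fold 1 shows that $t^*(G)$ has the law of

$$X\cos\vartheta(y_0+\varepsilon U)+Y\sin\vartheta(y_0+\varepsilon U),\qquad
\vartheta(y)=\arctan\sqrt{D(y)/A},$$

where $Y$ is standard normal and independent of $(X,U)$. Both $\sin\vartheta(y_0)$ and $|\vartheta'(y_0)|$ are bounded away from zero. The first two derivatives of $\vartheta$ have uniform polynomial bounds.

Set $\vartheta_0=\vartheta(y_0)$. The variables

$$T_0=X\cos\vartheta_0+Y\sin\vartheta_0,\qquad T_1=-X\sin\vartheta_0+Y\cos\vartheta_0$$

are independent standard normals and are jointly Gaussian with $U$. With $\phi=\Phi'$,

$$E\{\phi(T_0)T_1U\}=\operatorname{Cov}(T_1,U)\,E\phi(T_0)=-\frac{\sin\vartheta_0}{2\sqrt{\pi A}}.$$

Taylor expansion in $\varepsilon$, with $A$ and $D$ held fixed, gives

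$$E\Phi(t^*(G))=\frac12-\varepsilon\,\frac{\vartheta'(y_0)\sin\vartheta_0}{2\sqrt{\pi A}}+O(\varepsilon^2).$$

The remainder constant and the lower bound on the linear coefficient do not depend on small $\varepsilon_0$. Fixing $\varepsilon_0$ sufficiently small therefore gives $|E\Phi(t^*(G))-1/2|\ge c_1\kappa$ for some $c_1>0$.

Finally, $E\Phi(t)=\int\Pr(t>z)\phi(z)\,dz$, so $|E\Phi(t)-1/2|\le\Delta(s)$. Lemma C.1 yields $\Delta(s)\ge c_1\kappa-C/\sqrt N$. Since $\sqrt N\kappa\to\infty$, this contradicts (C.4). ∎

### C.4 Proof of Theorem 4.2

Here $\omega=V_k=0$. We first analyze (C.3) for a table without high outcomes and then add the two rows needed for Condition N.

The core table has row 0 with $x=1$, rows $1,\dots,\ell$ with $x=-1/\ell$, and one row with $x=0$. Every log ratio equals $a-Q$, where $Q>0$.

For $k<K$, set $\alpha_{kj}=1$ on rows $0,\dots,\ell$ and $\alpha_{kj}=-(\ell+1)$ on the last row. Set $\alpha_{Kj}=0$. These choices satisfy (C.2). For $b>0$, take $\nu_{k0}=b$ for $k<K$ and $\nu_{K0}=b-z$, with all other entries zero. Define

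$$U_k=G_{k0}-\ell^{-1}\sum_{j=1}^\ell G_{kj}\quad(k<K),\qquad U_K=-z.$$

For a constant $c_0>0$, (C.3) becomes

$$y_k=c_0\sum_{l\ne k}(U_l+b),\qquad r_{kj}=-\Phi\Big(\frac{-Q+x_jy_k}{\sqrt{\Sigma y_k^2+2\epsilon_g}}\Big).$$

Let $k_*$ minimize $U_k$. It is almost surely unique and maximizes $y_k$. Suppose all $y_k$ are positive, an event whose probability tends to one as $b\to\infty$ and does not depend on $Q$.

As $Q\to\infty$, every argument of $\Phi$ tends to $-\infty$. The argument at $(k_*,0)$ eventually exceeds every other by an amount bounded away from zero. The normal tail formula then gives $r_{kj}/r_{k_*0}\to0$ for every other cell. Hence $t^*(G)\to-G_{k_*0}$ on this event.

As $\ell\to\infty$, $U_k-G_{k0}\to0$ in probability for $k<K$. Write $\zeta_k=-G_{k0}$. Then $-G_{k_*0}$ converges in probability to

$$\begin{cases}\max_{k<K}\zeta_k,&\max_{k<K}\zeta_k>z,\\ \zeta_K,&\text{otherwise.}\end{cases}$$

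This variable lies in $[-z,z]$ with probability $\Phi(z)^{K-1}\{2\Phi(z)-1\}$. Apply the portmanteau theorem to this closed interval, choosing $\ell$, then $b$, then $Q$ sufficiently large. The core table then has $\Pr(|t^*(G)|\le z)$ at most this value plus $\gamma/2$.

Now form a table from $I$ copies of the core table, with $\alpha$ multiplied by $\sqrt I$ and $\nu$ unchanged. Add two rows with $x=0$, $L=a\pm1$ and $\alpha=\nu=0$. This table meets Condition N and the hypotheses of Lemma C.1.

For each core cell, sum its $I$ Gaussian variables and divide by $\sqrt I$. In terms of these standard normals, the quantities $\mu^0,y_k,v_k$ converge to their core values as $I\to\infty$. Divide the numerator and denominator of $t^*$ by $\sqrt I$. The added rows then contribute terms tending to zero, while the core denominator is almost surely positive. Thus $t^*$ converges in distribution to the core statistic.

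Fix $I$ large enough that the probability of $[-z,z]$ increases by at most $\gamma/2$. For this fixed table, $t^*$ does not depend on $N$, and Lemma C.1 gives $t\Rightarrow t^*(G)$. A final application of the portmanteau theorem proves (4.2). ∎

### C.5 Proof of Proposition 4.3

If $\hat\beta_k$ is the fitted slope, the prediction at $x$ is the training proportion with $L_i+(x-x_i)\hat\beta_k>a$. The table has zero covariance between $x$ and $L$, so $\hat\beta_k\to0$ in probability.

The values $x_j(L_j-\bar L)$ form the vector $w=(1,-1,-2,2)^\top$. Expanding the training covariance gives

$$\sqrt N\hat\beta_k=c_0\sum_{l\ne k}w^\top Z_l+o_P(1),\qquad c_0>0.$$

For $|\hat\beta_k|<1/2$, row 3 is always counted and rows 2 and 4 never are. Row 1 is counted exactly when $x=-1$ and $\hat\beta_k<0$.

Put $U_l=w^\top G_l$. By (C.1) and the continuous mapping theorem, $t$ converges in distribution to $t_\infty=\sum_kG_k^\top r_k/\sqrt D$, where $D=\sum_k\|r_k\|^2$ and

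$$r_k=\begin{cases}(-1,-1,3,-1)^\top/4,&\sum_{l\ne k}U_l>0,\\(-1,-1,2,-2)^\top/4,&\text{otherwise.}\end{cases}$$

In both cases $w^\top r_k=-2$. Since $E(G_k\mid U)=wU_k/10$,

$$Et_\infty=-\frac15\sum_kE(U_kD^{-1/2}),\qquad D=\sum_k\Big(\frac58+\frac18\,1\Big\{\sum_{l\ne k}U_l>0\Big\}\Big).$$

With the other coordinates fixed, $D^{-1/2}$ is nonincreasing and nonconstant in the centered normal variable $U_k$. Each expectation in the sum is therefore negative, and $Et_\infty>0$. ∎

## References

An, Z., Dagdoug, M., Haziza, D. and Tillé, Y. (2026). Agnostic model-assisted estimation with machine learning for survey data. arXiv:2609.10904.

Austern, M. and Zhou, W. (2025). Asymptotics of cross-validation. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 61, 2804–2865.

Bayle, P., Bayle, A., Janson, L. and Mackey, L. (2020). Cross-validation confidence intervals for test error. *Advances in Neural Information Processing Systems* 33, 16339–16350.

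Boucheron, S., Lugosi, G. and Massart, P. (2000). A sharp concentration inequality with applications. *Random Structures & Algorithms* 16, 277–292.

Breidt, F. J. and Opsomer, J. D. (2017). Model-assisted survey estimation with modern prediction techniques. *Statistical Science* 32, 190–205.

Brewer, K. R. W. (1979). A class of robust sampling designs for large-scale surveys. *Journal of the American Statistical Association* 74, 911–915.

Chatterjee, S. (2008). A new method of normal approximation. *Annals of Probability* 36, 1584–1610.

Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). *Normal Approximation by Stein's Method*. Springer.

Chernozhukov, V., Li, J., Ni, A., Hortaçsu, A. and Zhang, B. (2026). Design-based inference with AI predictions. arXiv:2611.39336.

Cook, R. D. (1977). Detection of influential observation in linear regression. *Technometrics* 19, 15–18.

Du, H., Liu, Z., Li, X. and Guo, B. (2026). How wrong can the standard error of cross-validation be? Sharp bounds for fitting, choosing, and testing on the same labels. arXiv:2612.42377.

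Fava, B. (2026). Cross-fitting under nonregularity: normality and inference via locality. arXiv:2610.02944.

Goldstein, L. and Reinert, G. (1997). Stein's method and the zero bias transformation with application to simple random sampling. *Annals of Applied Probability* 7, 935–952.

Nourdin, I., Peccati, G. and Reinert, G. (2010). Stein's method and stochastic analysis of Rademacher functionals. *Electronic Journal of Probability* 15, 1703–1742.

Qiu, H. (2025). Model-agnostic bounds for augmented inverse probability weighted estimators' Wald-confidence interval coverage in randomized controlled trials. arXiv:2512.18898.

Rao, J. N. K., Kovar, J. G. and Mantel, H. J. (1990). On estimating distribution functions and quantiles from survey data using auxiliary information. *Biometrika* 77, 365–375.

TPD. *Target-preserving diagnostics*. Manuscript, cited by its running title.
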